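# A Short Regret Analysis for Incentive-aware Contextual Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the learning of contextual reserve prices in repeated second-price auctions, where the market noise is non-parametric and buyers bid to maximize discounted utility. Golrezaei, Jaillet and Liang showed that their policy NPAC-S has regret $\widetilde{\mathcal O}(\sqrt T)$ in this setting. We give a short proof of their theorem, for the same policy. The key fact is that bids are almost surely within $1/T$ of valuations, except in a fixed window at the end of each phase. The estimation errors can then be bounded directly in expectation, using a projection identity and the Vapnik–Chervonenkis inequality for half-spaces. The resulting bound is slightly stronger than the original and needs no condition on the covariance of the contexts.

## 1. Introduction

We study a seller who auctions a stream of heterogeneous items, such as ad impressions, and learns her reserve prices from past bids. Buyers who return to these auctions know that today's bids shape tomorrow's prices. The seller must therefore learn from data that the buyers have a reason to distort.

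Golrezaei, Jaillet and Liang (2023), henceforth GJL, model this as $T$ second-price auctions among $N$ buyers with discount factor $\eta$. Each valuation is an unknown linear function of a $d$-dimensional context, plus noise with an unknown density bounded by $c_f$. Their policy, NPAC-S, refits a least squares estimate and an empirical noise distribution after each phase. It also occasionally isolates one buyer and offers him a random price. Their main result (Theorem 1 there) bounds its regret by

$$
\mathcal O\left(c_f\sqrt{dN^3\log T}\,\log\log T\left(\sqrt T+\frac{\sqrt{N^3\log T}\;T^{1/4}}{\log(1/\eta)}\right)\right). \tag{1}
$$

A proof has to overcome three obstacles. (i) Corrupted bids enter the regression and may depend on the contexts. (ii) The noise distribution is estimated from the residuals of that same regression. (iii) Revenue is discontinuous in the bids, so even slight shading can cancel a sale.

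**Main contribution.** We prove (1) with one short argument per obstacle. GJL bound, with high probability, *how many* bids are significantly corrupted. We instead determine *where* such bids can occur: almost surely, only in the last $\mathcal O(\log(NT)/\log(1/\eta))$ periods of a phase.

These periods are fixed in advance. By symmetry, each has expected weight at most $\sqrt d/n$ in a regression on $n$ periods, which handles (i). For any coefficient vector, the empirical distribution of the truthful residuals counts i.i.d. points in a half-space, which handles (ii). Outside the final window, a sale can be lost only if the top valuation lies within $1/T$ of the reserve, which handles (iii).

The proof uses no lemma of GJL, and its only imported tool is the VC inequality (Lemma 4). Table 1 compares it with the original argument, which is the only other proof of (1) that we know of.

| Step | GJL | This paper |
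|---|---|---|
| Large corruptions | A random set of periods, small with high probability | A fixed set of periods, almost surely |
| Least squares | Parameter error, by the Hoeffding and matrix Chernoff inequalities | Prediction error, by an identity and symmetry |
| Noise distribution | Dvoretzky–Kiefer–Wolfowitz inequality on an intersection of good events | VC inequality in expectation |
| Lost sales | Buyer-by-buyer decomposition and a multiplicative Azuma inequality | Probability of one interval of length $1/T$ |
| Context covariance | Positive definite, with $T$ large in terms of its least eigenvalue | No condition |

*Table 1. The two analyses of NPAC-S.*

**Related literature.** The model and the policy are due to GJL. We also follow them in the revenue formula, the quadratic cost of misreporting under isolation, and the split of regret into a pricing loss and a bidding loss. The use of random prices and discounting to limit the number of lies goes back to Amin et al. (2013, 2014) and Golrezaei, Javanmard and Mirrokni (2021).

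Our Lemma 1 applies a known principle: a discounting agent nearly best-responds when the consequences of his action are delayed. Haghtalab et al. (2022, Proposition 2.1) state it for general Stackelberg games, and Drutsa (2020) uses delays to bound the size of lies in auctions. Closest to our setting, Ai et al. (2026) combine random prices with explicit "buffer periods". They obtain square-root regret in a Markovian model, with a different algorithm that needs an upper bound on $\eta$. We observe that the end of each NPAC-S phase already acts as such a buffer, even though its bids enter the estimates.

Lemma 2 adapts the leave-one-out analysis of least squares by Forster and Warmuth (2002) and Mourtada et al. (2021, proof of Theorem 1). The identity and the averaging of leverage scores come from that literature, and we add the treatment of corrupted responses. Lemma 3 handles an estimated parameter through a bound that is uniform over all parameters, a standard device in statistics (see van der Vaart and Wellner 2007).

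## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb I\{\cdot\}$ for an indicator, and $\|\cdot\|_\infty$ for the supremum norm of a function. The largest and second largest entries of $b\in\mathbb R^N$ are $b^+$ and $b^-$, and their average over all $N$ entries is $\bar b$. The letter $C$ denotes absolute constants that may change from line to line.

**Buyer valuation model.** There are $N\ge2$ buyers. The contexts $x_t\in\mathbb R^d$, $t\in[T]$, are i.i.d. with law $\mathcal D$. Buyer $i$ values item $t$ at

$$
v_{i,t}=\langle\beta,x_t\rangle+\epsilon_{i,t}\in[0,v_{\max}].
$$

The noise terms are i.i.d. and independent of the contexts. They have mean zero, distribution function $F$, and a density bounded by $c_f$. The seller knows none of $\beta$, $F$ and $\mathcal D$.

We choose the unit of money so that $v_{\max}=1$. The noise then lies in an interval of length one that contains $0$. Hence $|\epsilon_{i,t}|\le1$ and $c_f\ge1$, and so

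$$
|F(z)-F(z')|\le c_f\min\{1,|z-z'|\}\qquad\text{for all }z,z'\in\mathbb R. \tag{2}
$$

**Repeated auctions with reserve.** After $x_t$ is revealed, the seller picks a reserve and the buyers simultaneously submit bids $b_{i,t}=v_{i,t}-a_{i,t}\in[0,1]$. We call $a_{i,t}$ the corruption. With bids $b$ and reserve $r$, a second-price auction raises

$$
\mathsf{rev}(b,r)=\max\{b^-,r\}\,\mathbb I\{b^+\ge r\}.
$$

Each period's context and noise are independent of the past. The seller's random draws in a period are independent of the past and of that period's context, valuations and bids.

**Buyers' bidding behavior.** Let $w_{i,t}$ indicate that buyer $i$ wins item $t$, and let $p_{i,t}$ be his payment. He knows the seller's policy, and in each period $t$ his (possibly randomized) strategy maximizes

$$
U_{i,t}=\sum_{\tau=t}^T\eta^\tau\,\mathbb E[v_{i,\tau}w_{i,\tau}-p_{i,\tau}],\qquad \eta\in(0,1).
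$$

When he weighs a change to his bids during a phase of the policy, the other buyers' bids in that phase are held fixed. The effect of the change on later phases is unrestricted.

This description makes explicit two conventions of GJL. They hold rival bids fixed within a phase in the proof of their Lemma 1, and they use the zero mean of the noise in the proof of their Lemma 4.

## 3. Benchmark and Seller's Regret

For a distribution function $G$ and $r\in[0,1]$, define

$$
G^+=G^N,\qquad G^-=NG^{N-1}-(N-1)G^N,\qquad \rho_G(r)=\int_0^rG^-(z)\,dz-rG^+(r).
$$

**Proposition 1 (Revenue with truthful buyers).** *Let $r\in[0,1]$.*

*(i) If $v\in[0,1]^N$ has i.i.d. entries with continuous distribution function $G$, then $\mathbb E[\mathsf{rev}(v,r)]=\mathbb E[v^-]+\rho_G(r)$.*

*(ii) Any two distribution functions $G$ and $\widehat G$ satisfy $|\rho_{\widehat G}(r)-\rho_G(r)|\le2N\|\widehat G-G\|_\infty$.*

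The proof is in Appendix A. Given $x_t$, each valuation in period $t$ has distribution function $G_t(z)=F(z-\langle\beta,x_t\rangle)$. Reserves above $1$ earn nothing, so part (i) identifies the optimal reserve.

**Definition 1 (Benchmark and regret).** The benchmark knows $\beta$ and $F$, faces truthful bids, and sets $r_t^\star\in\arg\max_{r\in[0,1]}\rho_{G_t}(r)$. The regret of a policy is

$$
\mathsf{Regret}(T)=\sum_{t\in[T]}\mathcal R_t,\qquad \mathcal R_t=\mathbb E\Big[\mathsf{rev}(v_t,r_t^\star)-\sum_{i\in[N]}p_{i,t}\Big].
$$

## 4. The NPAC-S Policy and Its Regret

We first recall the policy and locate the corrupted bids. We then state the regret bound and the two estimates behind it.

**The NPAC-S policy.** The horizon is cut into consecutive phases $E_1,E_2,\dots$. Phase $\ell$ has length $T^{1-2^{-\ell}}$, rounded to an integer, and the last phase is truncated at $T$.

> **Algorithm 1: NPAC-S (GJL).** Start with $\widehat\beta_1=0$ and $\widehat F_1\equiv0$. In each period $t\in E_\ell$:
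>
> 1. Put $\widehat G_t(z)=\widehat F_\ell(z-\langle\widehat\beta_\ell,x_t\rangle)$, and let $\widehat r_t$ maximize $\rho_{\widehat G_t}$ over $[0,1]$.
> 2. With probability $1/|E_\ell|$, *isolate* a uniformly random buyer. Draw a price uniformly from $[0,1]$, and sell to him at that price if his bid exceeds it.
> 3. Otherwise, run the auction with reserve $\widehat r_t$. In both cases, record all bids.
>
> At the end of the phase, with $\dagger$ denoting the pseudo-inverse, set
> $$
> \widehat\beta_{\ell+1}=\Big(\sum_{\tau\in E_\ell}x_\tau x_\tau^\top\Big)^{\dagger}\sum_{\tau\in E_\ell}x_\tau\bar b_\tau,\qquad
> \widehat F_{\ell+1}(z)=\frac1{N|E_\ell|}\sum_{\tau\in E_\ell}\sum_{i\in[N]}\mathbb I\{b_{i,\tau}-\langle\widehat\beta_{\ell+1},x_\tau\rangle\le z\}.
> $$

**Remark 1.** Since $\rho_{\widehat G_t}$ has jumps, its supremum need not be attained. We allow $\widehat r_t$ to be any function of $x_t$ and the past whose objective value is within $1/T$ of the supremum. This covers exact maximizers whenever they exist.

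**Locating the corrupted bids.** Set

$$
L=\frac{\log(2NT^4)}{\log(1/\eta)}.
$$

A period $t$ in a phase with last period $s$ is *late* if $s+1-t\le L$, and *early* otherwise. This classification is deterministic, and each phase has at most $L$ late periods. In an early period, any benefit from a lie is too distant to pay for the risk of being isolated now.

**Lemma 1 (Early bids are nearly truthful).** *If $t$ is early, then almost surely $|a_{i,t}|\le1/T$ for every $i\in[N]$.*

The proof is in Appendix B.1.

**Bounding the regret of NPAC-S.**

**Theorem 1 (Regret of NPAC-S).** *There is an absolute constant $C$ such that, for every $T\ge9$, the regret of NPAC-S against strategic buyers satisfies*

$$
\mathsf{Regret}(T)\le C\,c_fN\sqrt d\,\log\log T\left(\sqrt T+\frac{\log(NT)\,T^{1/4}}{\log(1/\eta)}\right).
$$

**Remark 2.** The proof is in Appendix B. Theorem 1 implies (1), because $N\le\sqrt{N^3\log T}$ and $N\log(NT)\le N^3\log T$. For general $v_{\max}$, undoing the change of units multiplies the bound by $v_{\max}^2$, which (1) treats as a constant. GJL also assume $|x_{t,j}|\le x_{\max}$ for every coordinate $j$, a context covariance with least eigenvalue $\lambda_0^2>0$, and $T\ge(8x_{\max}^2/\lambda_0^2)^4$. We need none of these assumptions.

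To state the two estimates, fix a phase $E_\ell$ other than the last, and write

$$
n=|E_\ell|,\qquad \theta=\widehat\beta_{\ell+1}-\beta,\qquad \delta_\ell=\sqrt d\left(\frac1{\sqrt n}+\frac Ln\right).
$$

In view of (2), we do not need $\theta$ itself to be small. It is enough to control the truncated prediction error

$$
\Delta=\int\min\{1,|\langle\theta,x\rangle|\}\,\mathcal D(dx).
$$

**Lemma 2 (Bounding the prediction error).** $\mathbb E[\Delta]\le3\delta_\ell$.

**Lemma 3 (Bounding the error in the valuation distribution).** *For every $t\in E_{\ell+1}$, we have $\mathbb E\|\widehat G_t-G_t\|_\infty\le Cc_f\delta_\ell$.*

The proofs are in Appendices B.2 and B.3.

**Remark 3.** GJL bound $\|\theta\|_1$ instead of $\Delta$. The proof of their Lemma 4 uses $\|\theta\|_1\le\|\theta\|_2$, which in general requires an extra factor $\sqrt d$. Working with $\Delta$ avoids that step and establishes the dependence on $d$ stated in (1).

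**NPAC-S against truthful buyers.** If all bids are truthful, every period can be treated as early. The same proof, with $L=0$, gives regret $\mathcal O(c_fN\sqrt{dT}\log\log T)$.

## Appendix A. Proof of Proposition 1

**Part (i).** Checking the cases $v^+\ge r$ and $v^+<r$ gives

$$
\mathsf{rev}(v,r)=v^-+\int_0^r\mathbb I\{v^-\le z\}\,dz-r\,\mathbb I\{v^+<r\}.
$$

We have $v^+\le z$ exactly when no entry exceeds $z$, and $v^-\le z$ exactly when at most one does. So $v^+$ and $v^-$ have the continuous distribution functions $G^+$ and $G^-$. Taking expectations proves the claim.

**Part (ii).** On $[0,1]$, the maps $u\mapsto u^N$ and $u\mapsto Nu^{N-1}-(N-1)u^N$ have derivatives $Nu^{N-1}$ and $N\cdot(N-1)u^{N-2}(1-u)$. Each derivative is $N$ times a binomial probability, so both maps are $N$-Lipschitz. Since $r\le1$, each of the two terms of $\rho$ changes by at most $N\|\widehat G-G\|_\infty$. ∎

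## Appendix B. Proof of Theorem 1

We use the trivial bound $\mathcal R_t\le1$ for the first phase and for all late periods. Fix an early period $t\in E_{\ell+1}$ with $\ell\ge1$.

**(i) Decomposing the single-period regret.** The seller collects $\mathsf{rev}(b_t,\widehat r_t)\le1$ unless she isolates a buyer, in which case her revenue is nonnegative. Therefore

$$
\mathcal R_t\le
\underbrace{\mathbb E[\mathsf{rev}(v_t,r_t^\star)-\mathsf{rev}(v_t,\widehat r_t)]}_{\mathcal R_t^{(1)}}
+\underbrace{\mathbb E[\mathsf{rev}(v_t,\widehat r_t)-\mathsf{rev}(b_t,\widehat r_t)]}_{\mathcal R_t^{(2)}}
+\frac1{|E_{\ell+1}|}.
$$

Given $x_t$ and the past, both reserves are fixed and the valuations are i.i.d. with distribution function $G_t$. We use this in the next two steps.

**(ii) Bounding $\mathcal R_t^{(1)}$.** By Remark 1, $\rho_{\widehat G_t}(r_t^\star)-\rho_{\widehat G_t}(\widehat r_t)\le1/T$. Applying Proposition 1 at both reserves, and then Lemma 3, gives

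$$
\mathcal R_t^{(1)}=\mathbb E[\rho_{G_t}(r_t^\star)-\rho_{G_t}(\widehat r_t)]\le4N\,\mathbb E\|\widehat G_t-G_t\|_\infty+\frac1T\le Cc_fN\delta_\ell+\frac1T.
$$

**(iii) Bounding $\mathcal R_t^{(2)}$.** By Lemma 1, $|b_t^+-v_t^+|\le1/T$ and $|b_t^--v_t^-|\le1/T$ almost surely. There are three cases.

- If $v_t^+<\widehat r_t$, truthful bids raise nothing, so nothing is lost.
- If $v_t^+\ge\widehat r_t+1/T$, the item sells under both $v_t$ and $b_t$, at prices within $1/T$ of each other.
- Otherwise some valuation lies in $[\widehat r_t,\widehat r_t+1/T)$. This has probability at most $Nc_f/T$, and the loss is at most $1$.

Hence $\mathcal R_t^{(2)}\le(1+Nc_f)/T$.

**(iv) Bounding the cumulative regret.** Since $1/T\le\delta_\ell$ and $c_f\ge1$, steps (i)–(iii) give $\mathcal R_t\le Cc_fN\delta_\ell+1/|E_{\ell+1}|$.

Rounding changes each phase length by a factor of at most two. Thus $|E_{\ell+1}|/\sqrt{|E_\ell|}\le C\sqrt T$ and $|E_{\ell+1}|/|E_\ell|\le CT^{1/4}$. Adding the late periods, we obtain

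$$
\sum_{t\in E_{\ell+1}}\mathcal R_t\le L+1+Cc_fN|E_{\ell+1}|\,\delta_\ell\le Cc_fN\sqrt d\,\big(\sqrt T+LT^{1/4}\big).
$$

The first phase contributes at most $2\sqrt T$. We have $T^{1-2^{-\ell}}\ge T/2$ once $\ell\ge\log_2\log_2T$, so there are at most $C\log\log T$ phases. Summing over the phases and using $L\le4\log(NT)/\log(1/\eta)$ proves the theorem. ∎

### B.1. Proof of Lemma 1

Let $s$ be the last period of the phase containing $t$, and let $A=\{|a_{i,t}|>1/T\}$. Buyer $i$ knows whether $A$ occurs before he submits his bid. He can therefore deviate as follows: on $A$, bid truthfully from period $t$ onward, and off $A$, change nothing. We compare the two strategies on $A$, using the same random draws.

In periods $t,\dots,s$, the deviation changes neither the seller's choices nor the rival bids. Truthful bidding is dominant in a single auction, with or without isolation. So the deviation does at least as well in each of these periods, for every realization.

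In period $t$ he is isolated with probability at least $1/(NT)$, independently of his valuation $v$ and bid $b$. His expected utility is then

$$
\int_0^b(v-r)\,dr=\frac{v^2}2-\frac{(v-b)^2}2.
$$

On $A$, the deviation thus gains at least $\frac1{NT}\cdot\frac1{2T^2}$ in expectation in period $t$.

There are at most $T$ periods after $s$. In each, the original strategy earns at most $1$ and truthful bidding earns at least $0$. Altogether, the deviation increases $U_{i,t}$ by at least

$$
\mathbb P(A)\,\eta^t\left(\frac1{2NT^3}-T\eta^{s+1-t}\right).
$$

Since $t$ is early, $\eta^{s+1-t}<\eta^L=1/(2NT^4)$, so the bracket is positive. Optimality of the original strategy forces $\mathbb P(A)=0$. ∎

### B.2. Proof of Lemma 2

Relabel the periods of $E_\ell$ as $1,\dots,n$, and draw an independent context $x_0\sim\mathcal D$. Let $X$ be the matrix with rows $x_0^\top,\dots,x_n^\top$, and let $P$ be the orthogonal projection of $\mathbb R^{n+1}$ onto its column space. Then

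$$
\operatorname{tr}P\le d,\qquad \sum_{\tau=0}^nP_{0\tau}^2=P_{00}\in[0,1].
$$

Permuting the rows of $X$ preserves its law, and permutes the rows and columns of $P$ in the same way. So the diagonal entries of $P$ are identically distributed, and so are $P_{01},\dots,P_{0n}$. Hence

$$
\mathbb E[P_{00}]\le\frac dn,\qquad \mathbb E[P_{0\tau}^2]\le\frac d{n^2}\quad\text{for }\tau\in[n]. \tag{3}
$$

Define $e\in\mathbb R^{n+1}$ by $e_0=\langle\theta,x_0\rangle$ and $e_\tau=\bar b_\tau-\langle\beta,x_\tau\rangle=\bar\epsilon_\tau-\bar a_\tau$ for $\tau\in[n]$. The normal equations for $\widehat\beta_{\ell+1}$ hold even for a singular design, and they read

$$
\sum_{\tau=1}^nx_\tau\big(e_\tau-\langle\theta,x_\tau\rangle\big)=0.
$$

The corresponding term for $\tau=0$ vanishes by the choice of $e_0$. Thus $X^\top(e-X\theta)=0$, that is, $Pe=X\theta$. Coordinate $0$ of this identity gives $(1-P_{00})e_0=\sum_{\tau=1}^nP_{0\tau}e_\tau$. The minimum of two numbers is at most any weighted average of them, so

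$$
\min\{1,|e_0|\}\le P_{00}+(1-P_{00})|e_0|\le P_{00}+\Big|\sum_{\tau=1}^nP_{0\tau}\bar\epsilon_\tau\Big|+\sum_{\tau=1}^n|P_{0\tau}|\,|\bar a_\tau|.
$$

The left side has expectation $\mathbb E[\Delta]$. We bound the three terms on the right using (3).

- The first has expectation at most $\min\{1,d/n\}\le\sqrt{d/n}$.
- Given the contexts, the $\bar\epsilon_\tau$ are independent, centered and bounded by $1$. The second term therefore has second moment at most $\sum_{\tau=1}^n\mathbb E[P_{0\tau}^2]\le d/n$, and expectation at most $\sqrt{d/n}$.
- We have $|\bar a_\tau|\le1$ for late $\tau$ and, by Lemma 1, $|\bar a_\tau|\le1/T$ for early $\tau$. These bounds are deterministic and sum to at most $L+1$. Since $\mathbb E|P_{0\tau}|\le\sqrt d/n$, the third term has expectation at most $(L+1)\sqrt d/n$.

The total is at most $3\sqrt{d/n}+L\sqrt d/n\le3\delta_\ell$. ∎

### B.3. Proof of Lemma 3

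For $u\in\mathbb R^d$ and $z\in\mathbb R$, define

$$
\widehat H(u,z)=\frac1{Nn}\sum_{i\in[N]}\sum_{\tau\in E_\ell}\mathbb I\{\epsilon_{i,\tau}-\langle u,x_\tau\rangle\le z\},\qquad
H(u,z)=\int F(z+\langle u,x\rangle)\,\mathcal D(dx),
$$

and let $V=\sup_{u,z}|\widehat H(u,z)-H(u,z)|$. These quantities do not involve the bids. For each fixed $i$, the $n$ points $(x_\tau,\epsilon_{i,\tau})\in\mathbb R^{d+1}$ are i.i.d. The indicator tests whether such a point lies in a half-space of probability $H(u,z)$. Applying Lemma 4 for each $i$ and averaging gives $\mathbb E[V]\le C\sqrt{d/n}$.

The residuals that define $\widehat F_{\ell+1}$ are $\epsilon_{i,\tau}-\langle\theta,x_\tau\rangle-a_{i,\tau}$. By Lemma 1, $|a_{i,\tau}|\le1/T$ outside at most $L$ periods. Hence, almost surely, for all $z$,

$$
\widehat H(\theta,z-1/T)-\frac Ln\le\widehat F_{\ell+1}(z)\le\widehat H(\theta,z+1/T)+\frac Ln.
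$$

Replacing $\widehat H$ by $H$ costs at most $V$, however $\theta$ depends on the data. By (2), $|H(\theta,z\pm1/T)-F(z)|\le c_f(\Delta+1/T)$. Therefore

$$
\|\widehat F_{\ell+1}-F\|_\infty\le V+\frac Ln+c_f\Big(\Delta+\frac1T\Big).
$$

One more use of (2) gives

$$
\|\widehat G_t-G_t\|_\infty\le\|\widehat F_{\ell+1}-F\|_\infty+c_f\min\{1,|\langle\theta,x_t\rangle|\}.
$$

Since $x_t$ is independent of $\theta$, the last term has expectation $c_f\mathbb E[\Delta]$. By Lemma 2 and $c_f\ge1$,

$$
\mathbb E\|\widehat G_t-G_t\|_\infty\le C\sqrt{\frac dn}+\frac Ln+\frac{c_f}T+6c_f\delta_\ell\le Cc_f\delta_\ell. \qquad ∎
$$

## Appendix C. Supplementary Lemma

**Lemma 4 (VC inequality for half-spaces).** *Let $Z_1,\dots,Z_n$ be i.i.d. random vectors in $\mathbb R^k$. Then*

$$
\mathbb E\sup_S\Big|\frac1n\sum_{j=1}^n\mathbb I\{Z_j\in S\}-\mathbb P(Z_1\in S)\Big|\le C\sqrt{\frac{k+1}n},
$$

*where $S$ ranges over the closed half-spaces of $\mathbb R^k$ and $C$ is an absolute constant.*

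This is Theorem 8.3.23 of Vershynin (2018) applied to half-spaces, whose VC dimension is $k+1$. The more elementary inequality of Vapnik and Chervonenkis (1971) gives the same bound with an extra factor $\sqrt{\log(n+1)}$. Using that version multiplies the $\sqrt T$ term of Theorem 1 by $\sqrt{\log T}$, which still yields (1).
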